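# Price pinning and logarithmic drift in the non-ergodic continuous double auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run behavior of the price in the two-queue model of the continuous double auction of Radivojević, Anselmi and Scalas. We work on the unbounded integer price axis, with a finite placement range of at least two ticks, and treat all rates for which both sides of the book grow linearly. Two numbers, computed from a finite linear system, select one of four regimes. The price is pinned in a window of known width, or drifts like $\log t$ with an explicit constant, or drifts like $\log_2\log t$, or alternates between two adjacent windows. In the symmetric auction the width jumps at infinitely many thresholds, at each of which an arcsine law holds. Close to the ergodic transition, the price stays bounded only if the imbalance between the two sides is at most quadratic in the distance from the transition.

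## Introduction

In a *continuous double auction*, offers to buy (*bids*) and offers to sell (*asks*) wait in a book until a *market order* accepts them. A market order to sell trades at the highest bid $p_b$, and a market order to buy trades at the lowest ask $p_a>p_b$. If new offers are placed relative to these two quotes, the price has no external anchor. Only the orders already in the book can hold it in place.

Radivojević, Anselmi and Scalas [1] studied a model of this kind in which the two sides of the book are $M/M/1$ queues. For equal traffic intensities $\rho$, they argued from simulations and a queueing comparison that non-ergodicity stabilizes the price. In their picture, the price moves in a limited range for $1\le\rho<n$ and between two values for $\rho\ge n$, where $n$ is the placement range. They also suggested that real markets operate in the non-ergodic regime, close to its threshold.

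This leaves three questions. Is the price really confined? How wide is its range? Does confinement survive an imbalance between buyers and sellers? We answer them on the unbounded price axis, for $n\ge2$ and all traffic intensities greater than one.

The price is held between two large piles of orders, which we call *walls*. If both walls grow, the price is pinned. If one shrinks, the price must cross a succession of ever larger walls, and it escapes logarithmically.

## Model

Prices are integers and every order is for one share. The initial book is finite, with every bid below every ask. Four independent Poisson processes drive it:

- limit bids arrive at rate $\lambda_b$ and are placed at $p_a-U$;
- limit asks arrive at rate $\lambda_a$ and are placed at $p_b+U$;
- market orders to sell arrive at rate $\mu_a$ and remove one best bid;
- market orders to buy arrive at rate $\mu_b$ and remove one best ask.

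The offsets $U$ are independent. Their law $k(u)=\mathbb P(U=u)$ is positive for $u=1,\dots,n$ and zero otherwise, with $n\ge2$. If the opposite side is empty, a market order is discarded, and a limit order is placed by any rule that keeps bids below asks. The price of the last trade is $P(t)$.

The numbers $A(t)$ of asks and $B(t)$ of bids are $M/M/1$ queues with intensities
$$\rho_a=\lambda_a/\mu_b,\qquad \rho_b=\lambda_b/\mu_a .$$
We assume throughout that $\rho_a>1$ and $\rho_b>1$. The auction is *symmetric* if $\lambda_a=\lambda_b$ and $\mu_a=\mu_b$.

The model of [1] is the case $k\equiv1/n$, restricted to $N$ prices. We return to this restriction in the Conclusions. The later paper [2] treats the low-traffic limit and repeats the above picture of the non-ergodic regime. Simatos [3] analyzed a growing one-sided book by means of branching random walks. In the Stigler–Luckock model, orders are placed independently of the quotes. There Luckock [4] derived balance equations for the quotes, Kelly and Yudovina [5] proved confinement to a deterministic window, and Swart [6] characterized positive recurrence. Peržina and Swart [7] showed that market makers can freeze the price of that model at a random level.

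## Main results

Imagine an inexhaustible wall of bids at $0$ and one of asks at $W\ge1$. For $0\le x<W$, think of $\xi_x$ as the fraction of time with $p_b\le x$, and of $\eta_x$ as the fraction with $p_a>x$. Equating arrivals and executions between the walls, in the manner of [4], gives
$$\xi+\rho_bK_W\eta=\mathbf 1,\qquad \eta+\rho_aK_W^{T}\xi=\mathbf 1,\qquad K_W=\big(k(y-x)\big)_{0\le x,y<W}.\tag{1}$$

Call $W$ *admissible* if $\rho_a\rho_b\|K_W\|^2<1$, in the Euclidean operator norm, and the unique solution of (1) is nonnegative. We have $K_1=0$, and testing on a constant vector shows that $\|K_W\|\to1$. So there is a largest integer $G$ such that $1,\dots,G$ are all admissible.

Extend the solution by $(\xi_x,\eta_x)=(0,1)$ for $x<0$ and $(\xi_x,\eta_x)=(1,0)$ for $x\ge W$. Define
$$\pi_b(x)=\xi_x-\xi_{x-1},\qquad \pi_a(x)=\eta_{x-1}-\eta_x,\qquad \bar\pi=\frac{\mu_a\pi_b+\mu_b\pi_a}{\mu_a+\mu_b},$$
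$$g_b=\rho_b\sum_u k(u)\eta_{u-1}-1,\qquad g_a=\rho_a\sum_u k(u)\xi_{W-u}-1 .$$
The numbers $g_b$ and $g_a$ are the normalized growth rates of the two walls. Unless stated otherwise, $W=G$. By reflection we may assume $\rho_b\ge\rho_a$.

**Theorem.** *Let $\rho_b\ge\rho_a>1$. Exactly one of the following cases occurs. The pathwise conclusions hold almost surely, for every finite initial book.*

**(i) Pinning: $g_a>0$ and $g_b>0$.** *There is a random integer $Z$ with $\liminf p_b=Z$ and $\limsup p_a=Z+G$. The empirical distribution of trade prices converges to $\bar\pi(\cdot-Z)$, which charges all $G+1$ prices of this window.*

**(ii) Logarithmic drift: $g_a<0<g_b$.** *The equation*
$$\sum_{m=1}^{n-1}\nu_m\theta^{-m}=|g_a|,\qquad \nu_m=\rho_a\sum_x\pi_b(x)\,k(G+m-x),\tag{2}$$
*has a unique root $\theta>1$, and*
$$P(t)=\frac{\log t}{\log\theta}+O(1).$$
*Moreover, the first time at which $p_a\ge y$, divided by $\theta^y$, converges to a finite positive random limit as $y\to\infty$.*

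**(iii) Depinning boundary: $g_a=0<g_b$.** *One has $P(t)=\log_2\log t+O(1)$.*

**(iv) Coexistence: $g_a=g_b=0$.** *There is a random integer $Z$ with $\liminf p_b=Z$ and $\limsup p_a=Z+G+1$. The empirical distribution of trade prices up to time $t$ equals*
$$(1-\Theta_t)\,\bar\pi(\cdot-Z)+\Theta_t\,\bar\pi(\cdot-Z-1)+o(1)$$
*for a random weight $\Theta_t$. If the auction is symmetric, $\Theta_t$ converges in distribution to the arcsine law on $[0,1]$.*

For example, let $k$ be uniform and $\rho_b>n$. Then $G=1$ and $g_a=\rho_a/n-1$. The price is pinned for $\rho_a>n$ and grows like $\log_2\log t$ for $\rho_a=n$. For $\rho_a<n$ it grows like $\log t/\log\theta$, where $1+\theta^{-1}+\dots+\theta^{-(n-1)}=n/\rho_a$.

**Corollary 1.** *Consider the symmetric auction with $\rho>1$. Put $\rho_0^*=\infty$ and $\rho^*_m=1/\|K_{m+1}\|$ for $m\ge1$. This sequence is strictly decreasing, and*
$$\rho_m^*=1+\frac{\pi^2\operatorname{Var}U}{2m^2}+o(m^{-2}).$$
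*If $\rho^*_m<\rho\le\rho^*_{m-1}$, then almost surely exactly $m+1$ prices are traded infinitely often. Case (iv) holds at the thresholds $\rho_m^*$, and case (i) holds elsewhere. For uniform $k$ and $1\le m\le n$,*
$$\rho^*_m=2n\sin\frac{\pi}{4m+2}.$$

Thus the transition at $\rho=n$ found in [1] is the first of infinitely many. For $n=5$, the value simulated there, the first thresholds are $5$, $3.090$, $2.225$, $1.736$ and $1.423$. At $\rho=n$ itself, three prices are traded infinitely often, rather than two.

**Corollary 2.** *Let $\rho_b\ge\rho_a>1$. Unless case (ii) holds,*
$$\frac{\rho_b}{\rho_a}-1\le\frac{\rho_b^2\max_u k(u)^2}{4},$$
*and, if also $\rho_a<1/k(1)$,*
$$\frac{\rho_b}{\rho_a}-1\le\frac{(\rho_b-1)^2}{4k(1)(1-k(1))}.$$

For uniform $k$ and bounded intensities, the tolerated imbalance is therefore $O(n^{-2})$. Its dependence on the discreteness of prices recalls the pinning of fronts in bistable lattice equations [8].

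The rest of this section contains the proofs. We take from Swart [6] the idea of using linear functionals of the book with a prescribed drift. Lemma 5 adapts the contraction argument of Harrison and Reiman [9].

### Cumulative queues

Almost surely, neither side is empty after some finite time. By restarting at integer times, it suffices to start with both sides nonempty and to prove the claims on $\{\zeta=\infty\}$, where $\zeta$ is the first time a side is empty. All processes are stopped at $\zeta$.

Positive constants $c,C$ depend only on the rates and on $k$. The symbols $O$, $o$ and the word "large" may also depend on the initial book and the sample path.

Let $Q_x$ be the number of bids at prices $>x$, and $R_x$ the number of asks at prices $\le x$. Put $q_x=Q_x/\mu_a$, $r_x=R_x/\mu_b$, and
$$I_x=1\{p_b\le x\}=1\{Q_x=0\},\qquad J_x=1\{p_a>x\}=1\{R_x=0\}.$$
The generator $\mathcal L$ of the book satisfies
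$$\mathcal Lq_x=\beta_x:=I_x-1+\rho_b\sum_uk(u)J_{x+u},\qquad \mathcal Lr_x=\alpha_x:=J_x-1+\rho_a\sum_uk(u)I_{x-u}.\tag{3}$$
Write $X_x[s,t]$ and $Y_x[s,t]$ for the integrals of $I_x$ and $J_x$ over $[s,t]$, and $X_x(t)$, $Y_x(t)$ when $s=0$.

We also regard $\alpha_x,\beta_x$ as affine functions of arbitrary real sequences $I,J$. At the extended solution $(\xi,\eta)$ of (1),
$$\beta_x=0\ \ (x\ge0),\qquad\beta_{-1}=g_b,\qquad \alpha_x=0\ \ (x<W),\qquad \alpha_W=g_a.\tag{4}$$
The *mirror image* of a statement is obtained by reflecting prices and exchanging the two sides and their rates.

### The linear system

**Lemma 1.** *Let $W$ be admissible. Then $\pi_b$ and $\pi_a$ are probability distributions on $\{0,\dots,W-1\}$ and $\{1,\dots,W\}$, and $\xi_0+\eta_{W-1}>0$. If $\xi_0$ and $\eta_{W-1}$ are both positive, the two distributions have full support. Finally,*
$$\frac{1+g_b\,\xi_0}{\rho_b}=\frac{1+g_a\,\eta_{W-1}}{\rho_a}.\tag{5}$$

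*Proof.* By (1), $\xi_{W-1}=\eta_0=1$, so both distributions have total mass one on the stated sets. Taking differences in (1) gives, for $0<x<W$,
$$\pi_b(x)=\rho_b\sum_uk(u)\pi_a(x+u),\qquad \pi_a(x)=\rho_a\sum_uk(u)\pi_b(x-u).$$
This system has matrix $K_{W-1}$ and nonnegative sources $\pi_b(0)=\xi_0$ and $\pi_a(W)=\eta_{W-1}$. Its Neumann series converges. Hence the solution is nonnegative, and the sources cannot both vanish. If both are positive, then for $x\le W-2$ positivity passes from $\pi_b(x)$ to $\pi_a(x+2)$ and on to $\pi_b(x+1)$. This and its mirror image give full support.

For (5), put $\nabla f_x=f_{x+1}-f_{x-1}$ and evaluate $\sum_x\beta_x\nabla\xi_x$ and $\sum_x\alpha_x\nabla\eta_x$ at $(\xi,\eta)$. Using (4) on one side and telescoping on the other,
$$g_b\xi_0=-1+\rho_b\sum_{x,u}k(u)\eta_{x+u}\nabla\xi_x,\qquad -g_a\eta_{W-1}=1+\rho_a\sum_{x,u}k(u)\xi_{x-u}\nabla\eta_x .$$
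Summation by parts shows that the two double sums add up to zero. ∎

For admissible $W$, write $K=K_W$ and $e_y=k(y+1)$ for $0\le y<W$. Set
$$w=\rho_b(\mathrm{Id}-\rho_a\rho_bK^TK)^{-1}e,\qquad v=\rho_aKw,\qquad v_{-1}=1,\qquad\gamma=\rho_a\,e\cdot w .$$
We measure the strength of a bid wall at $j$ by
$$\Psi_j=\sum_{x=-1}^{W-1}v_xq_{j+x}-\sum_{x=0}^{W-1}w_xr_{j+x}.$$
Let $\Phi_j$ be its mirror image in the window $[j,j+W]$, which measures an ask wall at $j+W$. The mirror image leaves $\gamma$ unchanged.

**Lemma 2.** *All $w_y$ are positive, and*
$$q_{j-1}-CR_{j+W-1}\le\Psi_j\le CQ_{j-1},\qquad r_{j+W}-CQ_j\le\Phi_j\le CR_{j+W}.\tag{6}$$
*There are $c_x,d_y\ge0$, finitely many of them nonzero, with $d_W>0$ and*
$$\mathcal L\Psi_j=g_b+(1-\gamma)I_{j-1}-\sum_{x<-1}c_xI_{j+x}+\sum_{y\ge W}d_yJ_{j+y}.\tag{7}$$
*Moreover,*
$$g_a-CJ_{j+W}\le\mathcal L\Phi_j\le g_a+CJ_{j+W}+CI_{j-1},\tag{8}$$
$$g_b+w_{W-1}\,g_a=(\gamma-1)\,\xi_0 .\tag{9}$$

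*Proof.* The vectors $v,w$ are nonnegative. For $0\le x,y<W$ they satisfy
$$w_y=\rho_b\sum_{x'=-1}^{W-1}v_{x'}k(y-x'),\qquad v_x=\rho_a\sum_{y'=0}^{W-1}w_{y'}k(y'-x).$$
So $w_0>0$, and positivity passes from $w_y$ to $v_{y-1}$ and on to $w_{y+1}$. The bounds (6) follow from the monotonicity of $Q_x$ and $R_x$ in $x$.

Take $j=0$. By the last display, the terms $I_x,J_x$ with $0\le x<W$ cancel in $\sum v_x\beta_x-\sum w_x\alpha_x$. What remains has the form (7), as an identity between affine functions, with $d_W\ge\rho_bv_{W-2}k(2)>0$. Substituting $(\xi,\eta)$ and using (4) identifies the constant as $g_b$. Substituting $(\xi_{x+1},\eta_{x+1})_x$ gives (9). The mirror image of (7) gives (8). ∎

**Lemma 3.** *Let $W=G$.*

*(a) If $\rho_b>\rho_a$, then $g_b>0$.*

*(b) If $\rho_a=\rho_b=\rho$, then $\rho\|K_{G+1}\|\ge1$ and $g_a=g_b\ge0$. The conditions $g_b=0$, $\gamma=1$ and $\rho\|K_{G+1}\|=1$ are equivalent.*

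*(c) If $g_a,g_b\ge0$, then $\xi_0>0$ and $\eta_{G-1}>0$.*

*Proof.* We have
$$K_{W+1}^TK_{W+1}=0\oplus(K^TK+ee^T).\tag{10}$$
Since $\mathrm{Id}-\rho_a\rho_bK^TK$ is positive definite, $\rho_a\rho_b\|K_{G+1}\|^2-1$ has the same sign as $\gamma-1$.

Suppose that $g_a,g_b\le0$ and that they are not both zero. Then $\gamma<1$ by (9). By the Neumann series for the system of width $G+1$, increasing the right side of the first equation increases $\xi$, and increasing that of the second increases $\eta$.

By (4), the vector $(\xi_x,\eta_x)_{0\le x\le G}$ solves that system with one entry of the second right side lowered to $1+g_a$. Likewise, $(\xi_{x-1},\eta_{x-1})_{0\le x\le G}$ solves it with one entry of the first right side lowered to $1+g_b$. So both components of the true solution are nonnegative. Thus $G+1$ is admissible, a contradiction.

Hence $\max(g_a,g_b)>0$ or $g_a=g_b=0$. If $g_b\le0$, then $g_a\ge0$, and (5) gives $\rho_b\le\rho_a$. This proves (a).

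In (b), symmetry and Lemma 1 give $g_a=g_b\ge 0$ and $\xi_0=\eta_{G-1}>0$. The claims then follow from (9).

In (c), use (9) and its mirror image if $g_a,g_b$ are not both zero. If both vanish, (5) gives $\rho_a=\rho_b$, and the argument for (b) applies. ∎

In particular, the four cases of the theorem are exhaustive. From now on $W=G$.

### Fluctuations and occupation times

Let $N_x,N'_x,M_j,M'_j$ be the martingale parts of $q_x,r_x,\Psi_j,\Phi_j$, all starting at zero. Put
$$\omega_j(s,t)=1+\max_{|x-j|\le G+1}\ \sup_{s\le t'\le t}\big(|N_x(t')-N_x(s)|+|N'_x(t')-N'_x(s)|\big).$$

**Lemma 4.** *For each $\delta>0$ there is $t_0$, independent of the initial book, such that with probability at least $1-\delta$ the following hold for all $T\ge t_0$.*

*(a) For $0\le s\le t\le T$ and $|j|\le T^2$, one has $\omega_j(s,t)\le(1+\sqrt{t-s})\log^2T$.*

*(b) If $T<\zeta$ and $|j|\le\log^2T$, each of $\pm M_j$ and $\pm M_j'$ reaches $\sqrt T/\log^5T$ during $[0,T]$.*

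*In particular, (a) and (b) hold almost surely for all large $T$.*

*Proof.* The martingales have bounded jumps and a bounded jump rate. By Bernstein's inequality, an increment exceeds $z$ within a given interval of length $l$ with probability at most $2e^{-cz^2/(l+z)}$. Take $z=\frac1{10}\sqrt l\log^2T$, and sum over integer $T$, intervals with integer endpoints, and $x$. This gives (a).

If $p_b\ge j$, a market order to sell lowers $\Psi_j$ by at least $1/\mu_a$. If $p_b<j$, an ask at $p_b+1$ lowers it by at least $w_0/\mu_b$. With the mirror image, this shows that each martingale $M$ in (b) has $\langle M\rangle_t\ge c(t\wedge\zeta)$.

Let $1\le h\le\sqrt T$. Let $\sigma$ be the minimum of $T$, $\zeta$ and the exit time of $M$ from $(-\sqrt T,h)$. Up to $\sigma$, the martingale $h+C-M$ is nonnegative and at most $C\sqrt T$. Optional stopping bounds the probability of exit at the lower end by $Ch/\sqrt T$. The second moment gives $\mathbb E\sigma\le Ch\sqrt T$. Therefore
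$$\mathbb P\Big(\max_{[0,T]}M<h,\ T<\zeta\Big)\le Ch/\sqrt T .$$
Take $T=2^m$ and $h=\sqrt T/m^4$, and sum over $|j|\le(m+1)^2$ and large $m$. For other $T$, use the preceding power of two. ∎

**Lemma 5.** *Let $s\le t<\zeta$ and $0\le x<G$. Put*
$$E=\omega_j(s,t)+R_{j+G-1}(s)+X_{j-1}[s,t],\qquad E'=\omega_j(s,t)+Q_j(s)+Y_{j+G}[s,t].$$
*Then*
$$-CE'\le X_{j+x}[s,t]-\xi_x(t-s)\le CE,\qquad -CE\le Y_{j+x}[s,t]-\eta_x(t-s)\le CE'.\tag{11}$$
*If $Q_j>0$ on $(s,t)$, then also*
$$Q_j(t)+\xi_0(t-s)\le CE'.\tag{12}$$

*Proof.* Take $j=0$. With suprema over $t'\in[s,t]$, let
$$D_x=\sup\big(X_x[s,t']-\xi_x(t'-s)\big),\qquad F_x=\sup\big(\eta_x(t'-s)-Y_x[s,t']\big).$$
Integrate the second equation of (3) over $[s,t']$. Using $r_x(t')\ge0$, equation (1), and $I_y\le I_{-1}$ for $y<0$, we get $F\le\rho_aK^TD+CE\mathbf 1$.

If $Q_x$ has no zero in $[s,t']$, then $X_x[s,t']=0$. Otherwise let $t''$ be the supremum of its zeros there. Then $Q_x(t'')\le1$ and $X_x[s,t']=X_x[s,t'']$. Integrating the first equation of (3) over $[s,t'']$ gives
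$$X_x[s,t']\le\xi_x(t''-s)+\rho_b(KF)_x+CE .$$
Since $\xi_x\ge0$, it follows that $D\le\rho_bKF+CE\mathbf 1$.

As $\rho_a\rho_b\|K\|^2<1$, we obtain $D,F\le CE\mathbf 1$. The other half of (11) is the mirror image. For (12), integrate the equation for $q_0$ with $X_0[s,t]=0$, and insert the upper bounds on $Y$. ∎

Apply (12) with $s$ the start of the current excursion of $Q_j$ away from zero, so that $s=0$ or $Q_j(s)=1$. By Lemma 4(a), for large $T$, all $t\le T$ and $|j|\le T^2$,
$$Q_j(t)\le C\big(Q_j(0)+Y_{j+G}(t)+\varepsilon_T\big),\qquad \varepsilon_T=\begin{cases}\log^4T&\text{if }\xi_0>0,\\ \sqrt T\log^2T&\text{otherwise.}\end{cases}\tag{13}$$

### Walls

**Lemma 6.** *Let $g_b>0$. Put $\tau_j=\sup\{t<\zeta:p_b(t)<j\}$, with $\sup\emptyset=0$, and $\Lambda_j=Y_{j+G-1}(\tau_j)$. There is $\epsilon>0$ such that, at every stopping time $t<\zeta$,*
$$\mathbb P(\tau_j>t\mid\mathcal F_t)\le\min\big(1,e^{-\epsilon\Psi_j(t)}\big).\tag{14}$$
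*Almost surely on $\{\zeta=\infty\}$, we have $\Lambda_j\le j^2$ for large $j$, and*
$$\liminf p_b>-\infty,\qquad\liminf p_b\ge\limsup p_a-G .$$

*Proof.* Let $f=\min(1,e^{-\epsilon\Psi_j})$. If $\Psi_j>0$, then $p_b\ge j$ by (6), and so $\mathcal L\Psi_j\ge g_b$ by (7). For small $\epsilon$ this gives $\mathcal Lf\le\mathcal Le^{-\epsilon\Psi_j}\le-cf$.

If $\Psi_j\le0$, no jump increases $f$. If in addition $p_a\ge j+G$, then $\Psi_j=0$, and a bid at $p_a-1$ raises $\Psi_j$ by at least $1/\mu_a$. Thus in every state
$$\mathcal Lf\le-c\,f\,J_{j+G-1}.$$
Since $f=1$ whenever $p_b<j$, optional stopping gives (14). It follows that
$$\mathbb E\Lambda_j\le\mathbb E\int_0^\zeta J_{j+G-1}\,f\,dt\le1/c .$$
The Borel–Cantelli lemma now gives $\Lambda_j\le j^2$ for large $j$.

The times between events are independent exponentials, independent of the sequence of states. So if $p_a\ge j+G$ at arbitrarily large times, then $Y_{j+G-1}(\infty)=\infty$. As $\Lambda_j$ is finite, $\tau_j$ is then finite too. This proves the last inequality.

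Finally, apply (14) with $j$ so low that $j+G$ lies below all orders present at time $t$. Then $\Psi_j(t)\ge B(t)/\mu_a\to\infty$, which proves $\liminf p_b>-\infty$. ∎

**Lemma 7.** *If $g_a\le0\le g_b$, then almost surely the quotes do not eventually stay in any window $[j,j+G]$.*

*Proof.* If they did, $X_{j-1}(\infty)$ and $Y_{j+G}(\infty)$ would be finite. By (6) and (8),
$$g_at+M_j'(t)\ge-CQ_j(t)-O(1).$$
For $g_a<0$, this contradicts (13) and Lemma 4(a). For $g_a=0$, Lemma 3(c) gives $\xi_0>0$. Then (13) gives $M'_j\ge-O(\log^4T)$ on $[0,T]$, contradicting Lemma 4(b). ∎

### The pinned regime

*Proof of (i).* By Lemma 6 and its mirror image, the quotes eventually stay in a window $[Z,Z+G]$. Lemma 5 with $s=0$ shows that the occupation frequencies of $p_b-Z$ and $p_a-Z$ converge to $\pi_b$ and $\pi_a$. These have full support by Lemmas 1 and 3(c).

Trades at price $x$ occur at rate $\mu_a1\{p_b=x\}+\mu_b1\{p_a=x\}$. The strong law for martingales gives their frequencies. ∎

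### The drifting regimes

Let $g_a\le0<g_b$. By Lemmas 6 and 7, both quotes tend to $+\infty$. Hence all the times $\tau_j$ and
$$S_j=\inf\{t:p_a(t)\ge j+G\}$$
are finite. Each event raises the highest price in the book by at most $n$. So $j=O(S_j)$, and Lemma 4(a) applies.

We first show that each new ask wall is large. Let $j$ be large and $y=j+G$. Before $S_j$ we have $J_{y-1}=J_y=0$ and $p_b<y$. During this period,
$$\sum_uk(u)(I_{y-u}-I_{y-1-u})\ge k_{\min}\Big(1-\sum_uk(u)I_{y-1-u}\Big),\qquad k_{\min}=\min_{1\le u\le n}k(u).$$
Indeed, the left side is the chance that a new ask lands at $y$, and the bracket is the chance that it lands at $y$ or above.

Since $r_{y-1}(S_j)=0$, equation (3) gives $\rho_a\sum_uk(u)X_{y-1-u}(S_j)=S_j+o(S_j)$. Subtracting the equation for $r_{y-1}$ from that for $r_y$, we obtain
$$r_{j+G}(S_j)\ge k_{\min}(\rho_a-1)S_j-o(S_j).\tag{15}$$
Now $r_{j+G}(S_{j+1})=0$ and $\mathcal Lr_{j+G}\ge-1$. Together with (13), this gives, for large $j$,
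$$S_{j+1}\ge(1+c)S_j,\qquad j=O(\log S_j),\qquad Q_j(S_j)\le S_j^{2/3}.\tag{16}$$

*Proof of (ii).* We show that the bid wall follows the ask wall with negligible delay.

Let $H_j$ be the event that the first order after $S_j$ is a bid at $p_a-1$, and that $p_b\ge j$ from then until $\zeta$. By (6) and (14), $\mathbb P(H_j\mid\mathcal F_{S_j})\ge c$ on $\{S_j<\zeta\}$. Lévy's zero–one law, applied to $\bigcup_{i\ge m}H_i$ for each $m$, shows that infinitely many $H_j$ occur. Hence $\tau_{j-1}\le S_j$ for infinitely many $j$.

Take a large such $j$, and let $t>S_j$ satisfy $p_b(t)<j$. By (6), $\Phi_{j-1}(S_j)\le0\le\Phi_{j-1}(t)$. Since $I_{j-2}=0$ after $S_j$, (8) gives
$$|g_a|(t-S_j)\le C\Lambda_j+C\omega_{j-1}(0,t)\le C\sqrt t\log^2t .$$
Therefore $\tau_j\le S_j+S_j^{2/3}\le S_{j+1}$. By induction this holds for all large $j$.

On $[S_j,S_{j+1}]$, both error terms in Lemma 5 are now $O(S_{j+1}^{2/3})$. Thus
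$$X_{j+x}[S_j,S_{j+1}]=\xi_x(S_{j+1}-S_j)+O(S_{j+1}^{2/3}).\tag{17}$$
This holds for every integer $x$: for $x<0$ by the bound on $\tau_j$, and for $x\ge G$ trivially.

Put $h_m=\rho_a\sum_uk(u)\xi_{G+m-u}-1$. Then $h_0=g_a$, $h_{n-1}=\rho_a-1$ and $h_m-h_{m-1}=\nu_m$. Before $S_{j-n+2}$ we have $p_b\le j+G-n$, so $r_{j+G}$ has drift $\rho_a-1$. Integrating (3) up to $S_{j+1}$, when $r_{j+G}$ first vanishes, and using (17), we get
$$\sum_{m=0}^{n-2}h_m(S_{j+1-m}-S_{j-m})+h_{n-1}S_{j-n+2}=O(S_{j+1}^{2/3}).$$
After summation by parts and a shift of the index, this reads
$$|g_a|\,S_j\big(1+O(S_j^{-1/3})\big)=\sum_{m=1}^{n-1}\nu_mS_{j-m}.\tag{18}$$

The $\nu_m$ are nonnegative, with sum $\rho_a-1+|g_a|>|g_a|$. So (2) has a unique root $\theta>1$. Also $\nu_1>0$, because $k(G+m-x)>0$ implies $k(G+1-x)>0$ for $x<G$.

Put $z_j=\theta^{-j}S_j$. By (18), $z_j$ is a fixed convex combination of its $n-1$ predecessors, up to relative errors that are summable by (16). Hence $z_j$ is bounded above and away from zero.

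The vector $(z_j,\dots,z_{j-n+2})$ is therefore multiplied at each step by a fixed stochastic companion matrix, up to summable additive errors. Since $\nu_1>0$, the powers of this matrix converge to a projection onto the constant vectors. Thus $z_j$ has a finite positive limit.

Finally, $j-1\le p_b<p_a\le j+G$ on $(S_j,S_{j+1})$. The last trade before $t$ occurs at time $t-o(t)$, so the formula for $P(t)$ follows. ∎

*Proof of (iii).* By (6), (15) and (16), $\Phi_j(S_j)\ge cS_j$ and $\Phi_j(S_{j+1})\le0$. Between these times, $\mathcal L\Phi_j\ge0$ by (8). Lemma 4(a) therefore gives $cS_j\le\sqrt{S_{j+1}}\log^2S_{j+1}$, and so
$$\log S_{j+1}\ge2\log S_j-C\log\log S_j .$$
Hence $\log S_j$ grows at least geometrically, and the relative errors in this inequality are summable. It follows that $\liminf2^{-j}\log S_j>0$, which gives $p_a(t)\le\log_2\log t+O(1)$.

For the opposite bound, put $T=\tau_{j+1}$. Since $T\ge S_{j+2-G}$, we have $j=O(\log T)$. For $t\le T$,
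$$Y_{j+G}(t)\le\Lambda_{j+1}=O(\log^2T),\qquad X_{j-1}(t)\le\tau_j .$$
Also $\xi_0>0$ and $\Phi_j(0)\le CA(0)$. By (6), (8) and (13), for large $j$,
$$M'_j(t)\ge-C(\log^4T+\tau_j)\qquad(t\le T).$$
Lemma 4(b) now gives $\sqrt T/\log^5T\le C(\log^4T+\tau_j)$. Hence
$$\log\tau_{j+1}\le2\log\tau_j+C\log\log\tau_j .$$
This implies first $\log\tau_j=O(3^j)$ and then $\log\tau_j=O(2^j)$. Thus $p_b(t)\ge\log_2\log t-O(1)$. ∎

### The coexistence points

Let $g_a=g_b=0$. By (5) and Lemma 3, we have $\rho_a=\rho_b$, $\gamma=1$ and $\xi_0=\eta_{G-1}>0$. Lemma 6 no longer applies, and we replace it as follows.

**Lemma 8.** *For each $\delta>0$ there is $L$ with the following property. If initially $Q_{-1}\ge L$ and $R_G=0$, then with probability at least $1-\delta$ we have $p_b\ge0$ until $\zeta$.*

*Proof.* Work on the event of Lemma 4. Suppose that $p_b$ first becomes negative at a time $\sigma<\zeta$. Before $\sigma$, (7) gives $\mathcal L\Psi_0\ge d_GJ_G$ and $\mathcal L\Psi_1\ge0$.

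Since $\Psi_0(0)\ge L/\mu_a$ and $\Psi_0(\sigma)\le0$, we have $L+Y_G(\sigma)\le C\omega_0(0,\sigma)$. A large $L$ therefore forces $\sigma$ to exceed any prescribed constant, and
$$Y_G(\sigma)\le C\sqrt\sigma\log^2\sigma .\tag{19}$$

Since $\Psi_1(0)\ge0$, we have $M_1\le\Psi_1\le CQ_0$ on $[0,\sigma]$. Choose $t\le\sigma$ with $M_1(t)\ge\sqrt\sigma/\log^5\sigma$. Let $s$ be the start of the excursion of $Q_0$ containing $t$. Then $s=0$ or $Q_0(s)=1$, so $M_1(s)\le C$. By Lemma 4(a),
$$t-s\ge\sigma/\log^{15}\sigma .$$

If $s>0$, then (12) and (19) give $\xi_0(t-s)\le C\sqrt\sigma\log^2\sigma$. If $s=0$, then (11) with $j=1$ and $x=G-1$ gives $\eta_{G-1}t\le Y_G(t)+C\omega_1(0,t)$, which obeys the same bound. Both are impossible for large $\sigma$. ∎

*Proof of (iv).* Apply Lemma 8 at late times, with the origin far below the book. Since $B(t)\to\infty$, this gives $\liminf p_b>-\infty$. The mirror image gives $\limsup p_a<\infty$.

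Take $L$ corresponding to $\delta=1/2$. Whenever $p_a>j+G$, the next $L$ orders are bids at $p_a-1$ with probability bounded below. After that, $p_b\ge j$ until $\zeta$ with probability at least $1/2$. Lévy's zero–one law gives $\liminf p_b\ge\limsup p_a-G-1$, and Lemma 7 gives equality.

By translation, it remains to work on $\{Z=0\}$. Integrate (3) for $r_G$ over its current excursion $[s,t]$, and use the upper bound on $X$ in (11). This gives
$$r_G(t)\le g_a(t-s)+O(\omega_0(0,t))=o(t).$$
The mirror image gives $Q_0(t)=o(t)$. By (3), the vector $t^{-1}(X_x(t),Y_x(t))_{0\le x\le G}$ therefore solves the system (1) of width $G+1$ up to $o(1)$.

By (10), that system has a one-dimensional kernel. By (4), it has the two distinct solutions $(\xi_x,\eta_x)_x$ and $(\xi_{x-1},\eta_{x-1})_x$. Hence
$$t^{-1}\big(X_x(t),Y_x(t)\big)=(1-\Theta_t)(\xi_x,\eta_x)+\Theta_t(\xi_{x-1},\eta_{x-1})+o(1),\qquad\Theta_t=\frac{Y_G(t)}{\eta_{G-1}\,t}.\tag{20}$$
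The statement on trade prices follows as in (i).

Now let the auction be symmetric. We show that $\Psi_1$ rescales to a Brownian motion whose sign tells which window is in use. A related Brownian limit for the interior queues of a different Poisson book was found in [10].

The drifts of $\Psi_1$ and $\Phi_0$ contain no $I_x,J_x$ with $0\le x\le G$. Their coefficient vectors thus lie in the one-dimensional left kernel of the system of width $G+1$. The reflection $p\mapsto G+1-p$ exchanges these two functionals, so $\Phi_0=\pm\Psi_1$.

The rate of $\langle M_1\rangle$ is consequently invariant under this reflection. It is also a function of $p_b$ plus a function of $p_a$. The reflection exchanges the two solutions in (20), so they give this rate the same mean $\kappa>0$. Hence $\langle M_1\rangle_t/t\to\kappa$ on $\{Z=0\}$. On that event we also have $\Psi_1=M_1+O(1)$, by (7).

To pass to the limit, fix $m$. Stop $M_1$ at $\zeta$ or at the first time after $m$ at which a quote is outside $[0,G+1]$, whichever comes first. Continue it by an independent Brownian motion of variance $\kappa$. The resulting martingale has bounded jumps and a bracket almost surely asymptotic to $\kappa t$. Under these conditions, the martingale invariance principle [11, Theorem 7.1.4] gives convergence of the diffusive rescaling to Brownian motion.

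The same holds conditionally on any event of positive probability observed by a fixed time. By approximation, it holds conditionally on any event of positive probability. We condition on the event that $\zeta=\infty$ and the quotes stay in $[0,G+1]$ after $m$. These events increase to $\{Z=0\}$. So on $\{Z=0\}$, the process $\Psi_1(Ts)/\sqrt T$, $0\le s\le1$, converges in law to a Brownian motion $V$.

The functions $s\mapsto s\Theta_{Ts}$ are uniformly Lipschitz. Let $\vartheta$ be any subsequential limit, taken jointly with $V$.

- Where $\Psi_1<0$, (6) gives $R_G>0$, so $Y_G$ is constant. Thus $\vartheta'=0$ on $\{V<0\}$.
- Where $\Psi_1>0$, (6) gives $Q_0>0$, so $X_0$ is constant. By (20), $X_0(t)=\xi_0(t-t\Theta_t)+o(t)$. Thus $\vartheta'=1$ on $\{V>0\}$.

The zeros of $V$ have Lebesgue measure zero. So $\vartheta(1)$ is the time that $V$ spends above zero, which has Lévy's arcsine law. ∎

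### The corollaries

*Proof of Corollary 1.* For $W\ge2$, the matrix $K_W^TK_W$ is irreducible on the indices $1,\dots,W-1$, because $k(1)k(2)>0$. Its Perron vector is thus not orthogonal to $e$. By (10), $\|K_W\|$ is strictly increasing.

The classification now follows from Lemma 3(b), and the number of prices from the theorem. In case (iv), the interior prices are traded with frequency bounded below. The two end prices are quoted for an infinite total time, so they too are traded infinitely often.

Let $\ell_W$ be the largest eigenvalue of the $W\times W$ Toeplitz matrix with symbol $f(\phi)=|\mathbb Ee^{i\phi U}|^2$. Its quadratic form dominates $\|K_Wz\|^2$, with equality if the first $n$ coordinates of $z$ vanish. Thus $\ell_{W-n}\le\|K_W\|^2\le\ell_W$.

For a smooth even symbol with a unique, nondegenerate maximum at $0$, the theorem of Kac, Murdock and Szegő [12] gives
$$\ell_W=f(0)+\frac{\pi^2f''(0)}{2W^2}+o(W^{-2}).$$
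Here $f(0)=1$ and $f''(0)=-2\operatorname{Var}U$, which yields the expansion of $\rho_m^*$.

For uniform $k$ and $m\le n$, the matrix $nK_{m+1}$ is the $m\times m$ triangular matrix of ones, bordered by zeros. The inverse of that triangular matrix is the first-difference matrix, whose smallest singular value is $2\sin(\pi/(4m+2))$. ∎

*Proof of Corollary 2.* Outside case (ii) we have $g_a,g_b\ge0$, and (5) gives $\rho_b/\rho_a-1\le g_b\xi_0$. By (1),
$$g_b+\xi_0=\rho_b\sum_uk(u)\pi_a(u)\le\rho_b\max_uk(u).$$
The inequality $4xy\le(x+y)^2$ gives the first bound.

If $\rho_a<1/k(1)$, then $G=1$ would give $g_a<0$. So $G\ge2$ and $\eta_1=1-\rho_ak(1)\xi_0$. Since $\eta$ is nonincreasing, the definition of $g_b$ gives
$$g_b+k(1)(1-k(1))\,\xi_0\le\rho_b-1 .$$
The same inequality gives the second bound. ∎

## Conclusions

When both sides of the book grow linearly, the signs of $g_a$ and $g_b$ determine the fate of the price. In the symmetric auction the price is always confined, as predicted in [1]. The width of its window increases through infinitely many transitions and is asymptotic to $\pi\sqrt{\operatorname{Var}U/(2(\rho-1))}$ as $\rho\downarrow1$.

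This stability is fragile near the ergodic threshold, where [1] places real markets. There, an imbalance larger than a constant times $(\rho_b-1)^2$ makes the price drift logarithmically without bound.

The results also apply to the finite grid of [1] until the quotes come within $n$ ticks of one of its ends. Suppose that both ends are at distance $D$ from the initial price. In cases (i) and (iv), the probability that this ever happens tends to zero as $D\to\infty$. In case (ii), it happens after a time of order $\theta^D$. Cancellations, and intensities with $\min(\rho_a,\rho_b)\le1$, are not covered here.
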